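# Boundary Kernel Estimation of the Spectral Density at a Jump of Arbitrary Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-spectral density of a stationary Gaussian series of length $N$ is estimated beside a jump at a known frequency. The spectrum lies within a bounded factor of a step whose logarithmic height, $L$, may depend on $N$; the value $L=-\infty$ is a band edge. For $-\infty\le L\le O(N^{2p/(2p+1)})$, the optimal boundary kernel of every order $(q,p)$ is found for a given window of rate-optimal length. A smoothed log-multitaper estimate attains its asymptotic risk without knowledge of $L$. If smoothness is assumed only on the window, no estimator does better on average over the $p$th derivative. The Legendre kernel of Sidorenko and Riedel is the case $|L|=o(N^{2p/(2p+1)})$. The minimax rate at the jump is determined for all $L$. For $(q,p)=(0,2)$, the mean square error has order $N^{-4/5}$ at a moderate jump and $N^{-8/9}$ at a band edge. At the foot of a jump with $N^{4/5}\ll L\ll N$, it has order $(L/N)^4$, and the exact constant is given.

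## §1. Introduction

Let $x=(x_1,\dots,x_N)$ be a sample from a real, zero mean, stationary Gaussian series with even spectral density $S$ on $[-1/2,1/2]$. Fix $f_0\in(0,1/2)$. For $-\infty\le L<\infty$, set
$$w_L(f)=e^L\ \ (|f|<f_0),\qquad w_L(f)=1\ \ (f_0\le|f|\le 1/2).$$
We say that $S$ has *jump height* $L$ if $S=w_Le^{\vartheta}$ with $|\vartheta|\le A$, where $A$ is a constant. We estimate the $q$th derivative of $\theta=\ln S$ at or just to the right of $f_0$, assuming $p>q$ derivatives on that side only. For $L>0$ we are at the foot of the step, and for $L<0$ we are on top of it.

Sidorenko and Riedel [1] found the kernel on $[f_0,f_0+2h]$ that minimizes the leading order expected asymptotic square error (EASE) when $p=q+2$. Their theorem concerns a fixed spectrum bounded away from zero, and it compares kernels only with one another. It also rests on a local white noise approximation, which omits leakage across the jump. The omission matters: with the number of tapers recommended in [1], the true error at a fixed jump can be at least of order $N^{-8/15}$ instead of $N^{-4/5}$ (Sec. 3).

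We show that a jump redistributes the degrees of freedom of the sample according to an explicit density, $\rho_L$. The density vanishes on an interval at the foot of the step and is unbounded on top of it. This leads to two results.

- **Theorem 1** gives the optimal boundary kernel of every order for $-\infty\le L\le O(N^{2p/(2p+1)})$, on a given window of rate-optimal length. It bounds the true mean square error of a matching estimator, and gives a lower bound with the same constant for all estimators, in an average sense.
- **Theorem 2** gives the minimax rate at $f_0$ for every $L$. It gives the exact constant when $N^{2p/(2p+1)}\ll L\ll N$.

For regression data, the orthogonal polynomial solution of the kernel problem is in [2], and the best endpoint weighting is in [3]. The white noise approximation is justified for smooth, positive spectra in [4]. Leakage in spectra of large dynamic range is studied in [5–7]. To our knowledge, the dependence of the optimal kernel and of the minimax risk on the jump height is new. The density $\rho_L$ is the equilibrium density computed by Charlier and Claeys [8] in their work on Toeplitz determinants.

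Throughout, $N\to\infty$, and $L$, $S$, $h$ and the estimation point may depend on $N$. Constants do not depend on $N$, $L$ or $S$. Since arbitrary sequences are allowed, the $o(1)$ terms are uniform.

## §2. Degrees of freedom near a jump

Write $\zeta=e^{2\pi if}$, and let $\Gamma(W)$ be the $N\times N$ Toeplitz matrix with symbol $W$, so that $\mathrm{Cov}[x]=\Gamma(S)$. Let $W$ be an even weight of jump height $L$. Let $\Pi$ be the orthogonal projection of $L^2(W\,df)$ onto the space $\mathcal P$ of polynomials in $\zeta$ of degree less than $N$. For bounded $g$, the matrix
$$T_W(g)=\Gamma(W)^{-1/2}\,\Gamma(Wg)\,\Gamma(W)^{-1/2}$$
represents $\Pi g\Pi$ in an orthonormal basis of $\mathcal P$.

Let $\varphi_j$ be the orthonormal polynomials of $W$, and define
$$k_N(z)=\sum_{j<N}|\varphi_j(z)|^2=\max_{V\in\mathcal P}\frac{|V(z)|^2}{\|V\|_W^2},\qquad d\mu_W=W(f)\,k_N(\zeta)\,df .$$
The measure $\mu_W$ is even and has mass $N$. Writing $\mu_W(g)=\int g\,d\mu_W$, we have
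$$\operatorname{tr}T_W(g)=\mu_W(g),\qquad \|T_W(g)\|_{\rm HS}^2\le\mu_W(|g|^2).\tag{1}$$

We now describe $\mu_W$. Put $c_0=\cos2\pi f_0$ and
$$\ell(c)=\int_c^{c_0}\sqrt{\frac{u-c}{c_0-u}}\;\frac{du}{\sqrt{1-u^2}},\qquad -1\le c\le1 .$$
This function is finite and continuous, and $\ell(c_0)=0$. Differentiation gives $\ell'\le-\pi/2$ and $\ell'(c_0)=-\pi/(2\sin2\pi f_0)$.

Define $c_L$ by $N\ell(c_L)=L$, with $c_L=-1$ if $L>N\ell(-1)$ and $c_L=1$ if $L<N\ell(1)$. Define $f_L\in[0,1/2]$ by $\cos2\pi f_L=c_L$. Then $f_L-f_0$ has the sign of $L$. With $\Lambda=\min(|L|,N)$,
$$|c_L-c_{L'}|\le\frac{|L-L'|}{N},\qquad |c_L-c_0|\asymp|f_L-f_0|\asymp\frac\Lambda N,\qquad f_L-f_0\sim\frac{L}{\pi^2N}\ \text{ if } L=o(N).\tag{2}$$
Finally, set
$$R_L(f)=\frac{\cos2\pi f-c_L}{\cos2\pi f-c_0},\qquad \rho_L=\sqrt{\max(R_L,0)} .\tag{3}$$
Thus $\rho_0\equiv1$, and $\rho_L$ vanishes between $f_0$ and $f_L$.

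A *bump* of width $\delta\in[1/N,1/8]$ is a real $C^4$ function on the circle, supported on an arc of length at most $4\delta$, with $|g^{(j)}|\le M\delta^{-j}$ for $j\le4$. In the bounds for bumps below, the constants are proportional to $M$.

**Lemma 1.** *For every bump $g$, the trace norm of $(1-\Pi)g\Pi$ is at most $C$.*

*Proof.* We adapt the easy half of Peller's trace class criterion [9]. Write $g=\hat g_0+2\,\mathrm{Re}\,G$, where $G(z)=\sum_{m\ge1}\hat g_mz^m$. Put $r_z(\zeta)=(1-\bar z\zeta)^{-1}$. Termwise integration over the unit disk gives
$$G(\zeta)=\frac1\pi\int_{|z|<1}(z^2G)''\,(1-|z|^2)\,r_z(\zeta)\,dA(z).\tag{4}$$
Let $\zeta_g$ be the center of the arc. Near $\zeta_g$ use $|\hat g_m|\le C\delta(1+m\delta)^{-4}$, and away from it use the Cauchy integral for $G$. These give
$$|(z^2G)''|\le C\delta\,(\delta+|z-\zeta_g|)^{-3}.\tag{5}$$
The area integral of (5) is bounded.

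Multiplication by $r_z$ maps the multiples of $1-\bar z\zeta$ in $\mathcal P$ into $\mathcal P$. Multiplication by $\bar r_z=\zeta/(\zeta-z)$ does the same for the multiples of $\zeta-z$. Hence $(1-\Pi)r_z\Pi$ and $(1-\Pi)\bar r_z\Pi$ have rank at most one and norm at most $(1-|z|)^{-1}$. Insert this in (4). ∎

**Proposition 1.** *If $W$ has jump height $L$, then every bump satisfies*
$$\Big|\mu_W(g)-N\int g\rho_L\,df\Big|\le C\ln N .\tag{6}$$
*If $L>0$ and $f_0<f<f_L$, then*
$$\frac{d\mu_W}{df}\le CN^2\exp\Big(-2\pi N\int_f^{f_L}|R_L|^{1/2}\Big).\tag{7}$$

*Proof.* Write $\rho=\rho_L$. Steps 2 and 3 use standard devices of weighted potential theory [10].

*1) The potential* (compare [8, Prop. 3.1]). Let
$$F(z)=\Big(\frac{1-2c_Lz+z^2}{1-2c_0z+z^2}\Big)^{1/2}.$$
The ratio omits $(-\infty,0]$ in the open disk. So $F$ is analytic there, belongs to $H^1$, has $F(0)=1$, and has boundary real part $\rho$. Therefore $F(z)=\int\frac{\zeta+z}{\zeta-z}\rho\,df$ and $\int\rho\,df=1$.

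The potential $U(z)=\int\ln|\zeta-z|^2\rho\,df$ is continuous and even in $\arg z$, and it satisfies $dU/df=2\pi\,\mathrm{Im}\,F$ on the circle. For $0<f<1/2$, this derivative is zero where $\rho>0$. Between $f_0$ and $f_L$ it equals $2\pi\,\mathrm{sgn}(L)|R_L|^{1/2}$. In particular, $U(-1)-U(1)=\ell(c_L)$.

By the definition of $c_L$, it follows that there is a constant $\Omega>0$ with
$$w_Le^{NU}\le\Omega\ \text{ on the circle},\qquad w_Le^{NU}=\Omega\ \text{ on } E=\{\rho>0\}.\tag{8}$$

*2) An upper bound for polynomials.* On a fixed arc, a trigonometric polynomial $t$ of degree $N$ satisfies Videnskii's inequality, $\max|t'|\le CN^2\max|t|$ [11]. Hence $\max|V|^2\le CN^2\int|V|^2$ on each of the two arcs where $w_L$ is constant, whenever $\deg V\le N$. By (8),
$$|V(z)|^2\le CN^2\,\|V\|_W^2\,e^{NU(z)}/\Omega\tag{9}$$
on $\bar E$. The function $\ln|V|^2-NU$ is subharmonic off $\bar E$ and bounded above near infinity, so (9) holds everywhere. For $L>0$ we have $\Omega\ge e^{NU(-1)}$, and (7) follows.

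*3) A test polynomial.* Let $Q$ be monic of degree $N-1$, with zeros on the circle at the equally spaced quantiles of $\rho$. The counting function of the zeros differs from $(N-1)\int_{-1/2}^f\rho$ by at most one.

For $|z|\le1$, the function $\ln\max(|\zeta-z|^2,N^{-4})$ has total variation $O(\ln N)$ in $f$. Its integral against $\rho$ is $U(z)+O(1/N)$, because an arc of length $t$ has $\rho$-mass at most $C\sqrt t$. Also $|U|\le C$ on the closed disk. Integration by parts gives
$$\ln|Q|^2\le NU+C\ln N\ \ (|z|\le1),\qquad \ln|Q|^2\ge NU-C\ln N\ \ (|z|\le1-N^{-2}).\tag{10}$$
So $\|Q\|_W^2\le N^C\Omega$, and $k_N(z)\ge N^{-C}e^{NU(z)}/\Omega$ for $|z|\le1-N^{-2}$.

*4) Comparison of traces.* We use three facts from [12, 13].

- The zeros $z_j$ of $\varphi_N$ lie in the open disk.
- They are the eigenvalues of $Z=\Pi\zeta\Pi$ on $\mathcal P$.
- The reversed polynomial, $\varphi_N^*=\text{const}\cdot\prod(1-\bar z_jz)$, satisfies $(1-|z|^2)k_N=|\varphi_N^*|^2-|\varphi_N|^2$.

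The function $H=\ln|\varphi_N^*|^2-NU+\ln\Omega$ is harmonic in the disk. By (9) and Step 3, $|H|\le C\ln N$ for $|z|\le1-N^{-2}$. The gradient estimate for harmonic functions gives, for $|z|\le1-2N^{-2}$,
$$\Big|N\int r_z\rho\,df-\sum_jr_z(z_j)\Big|=|z\,\partial_zH|\le\frac{C\ln N}{1-|z|}.$$
The sum is the trace of $(1-\bar zZ)^{-1}$. This operator agrees with $\Pi r_z\Pi$ on the multiples of $1-\bar z\zeta$ in $\mathcal P$. Their difference therefore has rank at most one and trace at most $2/(1-|z|)$ in modulus. (This is a resolvent form of Simon's comparison [13].) Hence
$$\Big|\mu_W(r_z)-N\int r_z\rho\,df\Big|\le\frac{C\ln N}{1-|z|}.$$
Insert this in (4). On the remaining annulus use the trivial bound $2N/(1-|z|)$; by (5), the annulus contributes $O(1/(N\delta))$. Both measures have mass $N$, so the term $\hat g_0$ cancels. This proves (6). ∎

## §3. Smoothing the log-multitaper estimate

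The window $I=[f_0,f_0+2h]$ is *admissible* if, for a fixed $\epsilon_0\in(0,1)$,
$$h\to0,\qquad h\ge N^{-3/7},\qquad f_L-f_0\le(2-\epsilon_0)h .$$
Write $\rho=\rho_L$, and let $n=N\int_I\rho$ be the effective number of observations in the window.

Put $\bar\rho=(1+\Lambda/(Nh))^{1/2}$ for $L<0$, and $\bar\rho=1$ for $L\ge0$. By (2) and (3), $\rho\ge\bar\rho/C$ on the last $\epsilon_0h/2$ of $I$, and
$$\rho(f)\le C\bar\rho\,\sqrt{h/|f-f_0|}\quad(|f-f_0|\le3h),\qquad n\asymp Nh\bar\rho .\tag{11}$$
Put $\|P\|_\rho^2=N\int_IP^2\rho$. All norms on polynomials of degree at most $p$ are equivalent, so such polynomials satisfy
$$h^j\,|P^{(j)}(f)|\le Cn^{-1/2}\|P\|_\rho\qquad(|f-f_0|\le3h,\ j\ge0).\tag{12}$$

Let $f_*=\max(f_0,f_L)$ and $\eta=h/\ln N$. The *trimmed window* is $J=[f_*+\eta,\ f_0+2h-\eta]$. Define $\delta(f)=(N\rho(f))^{-1/2}$.

On $J$ we have $1/(C\ln N)\le\rho^2\le C/\eta$, so $1/N\le\delta=o(\eta)$. Moreover, $|(\ln\rho)'|\le C/(f-f_*)$ on the part of $I$ beyond $f_*$. Hence
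$$\rho(u)\sim\rho(f)\qquad\text{when } f\in J,\ |u-f|\le\delta(f).\tag{13}$$

Fix $g\in C_c^\infty(-1,1)$ with $0\le g\le1$ and $\int g=1$, and put $g_f(u)=g\big((|u|-f)/\delta(f)\big)$. Write $T$ and $\mu$ for $T_W$ and $\mu_W$ with $W=w_L$. With $y=\Gamma(w_L)^{-1/2}x$, define
$$\hat\theta_L(f)=\ln\frac{y^{\top}T(g_f)\,y}{\mu(g_f)},\qquad f\in J.\tag{14}$$
This is a log-multitaper estimate. Its tapers solve $\Gamma(w_Lg_f)v=\lambda\,\Gamma(w_L)v$, and the eigenvalues are the weights. Inverse covariance weighting of this kind is familiar in cosmology [14]. By (6) and (13), the effective number of real tapers is
$$\mu(g_f)\sim 2N\rho(f)\delta(f)=2/\delta(f).\tag{15}$$

We write $\|X\|_r=(\mathbf E|X|^r)^{1/r}$ for random variables.

**Lemma 2.** *Let $\xi=\sum a_iX_i^2$, where the $X_i$ are independent standard normal, $\sum a_i=1$ and $0\le a_i\le a\le1/10$. Then $\|\ln\xi-(\xi-1)\|_2\le Ca$.*

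*Proof.* We have $0\le\xi-1-\ln\xi\le(\xi-1)^2/\xi$ and $\|\xi-1\|_8^2\le C\sum a_i^2\le Ca$. By concavity of the logarithm,
$$\mathbf E\,\xi^{-4}=\frac16\int_0^\infty t^3\prod_i(1+2a_it)^{-1/2}dt\le\frac16\int_0^\infty t^3(1+t/5)^{-5}dt<\infty .$$
Apply Hölder's inequality. ∎

**Proposition 2.** *Let $I$ be admissible. Suppose that $S\le e^Aw_L$ everywhere, and that on $I$ the function $\theta$ is bounded by $A$ and has Lipschitz constant $A$. Let $\kappa$ be bounded and supported in $J$, and put $\sigma^2(\kappa)=\int\kappa^2/(N\rho)$. Then for every real $\gamma$,*
$$\mathbf E\Big(\int\kappa\,\hat\theta_L\,df-\gamma\Big)^2\le(1+o(1))\Big[\sigma^2(\kappa)+\Big(\int\kappa\,\theta\,df-\gamma\Big)^2\Big].$$

*Proof.* Put $s=S/w_L$, with $s=0$ where $w_L=0$. Then $0\le s\le e^A$ and $\mathrm{Cov}[y]=T(s)$. By Lemma 1,
$$T(g_f)T(s)=T(g_fs)-\Pi g_f(1-\Pi)s\Pi,\tag{16}$$
where the last term has bounded trace norm.

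Let $m_f$ be the mean of $y^\top T(g_f)y$. By (15) and (16),
$$m_f=\mu(g_fs)+O(1)=S(f)\,\mu(g_f)\,\big(1+O(\delta(f))\big).$$
Lemma 2 applies to $\xi_f=y^\top T(g_f)y/m_f$ with $a=e^A/m_f=O(\delta(f))$. Therefore
$$\|\hat\theta_L(f)-\theta(f)-(\xi_f-1)\|_2\le C\delta(f).$$
After smoothing, this remainder has norm at most $C\int|\kappa|\delta\le C\sqrt h\,\sigma(\kappa)=o(\sigma(\kappa))$.

It remains to bound the variance of the centered variable $X=\int\kappa\,(\xi_f-1)\,df$. Put $\psi=\int\kappa(f)\,g_f/m_f\,df$. By the Gaussian variance formula, (1) and (16),
$$\mathbf{Var}[X]=2\operatorname{tr}\big[(T(\psi)T(s))^2\big]\le2\Big(\mu(\psi^2s^2)^{1/2}+C\int|\kappa|\delta\Big)^2 .$$
On the support of $g_f$ we have $s/m_f\sim\delta(f)/2$. The Cauchy–Schwarz inequality gives
$$\psi(u)^2s(u)^2\le\big(\tfrac14+o(1)\big)\int_J\kappa^2\delta^3g_f(u)\,df\int_J\frac{g_f(u)}{\delta(f)}\,df .$$
The last integral is at most $1+o(1)$, by (13). Integrating against $\mu$ and using (15), we find $\mu(\psi^2s^2)\le(\frac12+o(1))\sigma^2(\kappa)$. Thus $\mathbf{Var}[X]\le(1+o(1))\sigma^2(\kappa)$, and the result follows from the triangle inequality. ∎

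**Leakage of the sinusoidal tapers.** The estimate of [1] does not obey such a bound. Let $S=w_L$ with $L>0$ fixed. Let $\hat S$ average $K=\lfloor N^{8/15}\rfloor$ sinusoidal tapers, and let $h\asymp N^{-1/5}$. The $(0,2)$ kernel of [1] at $f_0$ is $\kappa(u)=\frac3{2h}z(z-1)$, where $z=(u-f_0)/h-1$.

The spectral window $\mathcal W$ is even and has mass one. It is at most $N/K$ by Bessel's inequality. Its second moment is $O(K^2/N^2)$, as one sees by applying Parseval's identity to the first differences of the tapers. We have
$$\mathbf E\,\hat S(f_0+t)=1+(e^L-1)\,\omega(t),\qquad \omega(t)=\int_t^{t+2f_0}\mathcal W .$$
Hence $\omega\ge1/5$ for $0\le t\le K/(4N)$, where $\kappa\ge1/h$. Also $\omega\le C(K/(Nh))^2$ for $h\le t\le2h$, which is where $\kappa\le0$.

By Lemma 2, $\mathbf E\ln\hat S=\ln\mathbf E\hat S+O(1/K)$. The bias of $\int\kappa\ln\hat S$ is therefore at least $cK/(Nh)$ for some $c>0$, and the $O(1/K)$ bias correction of [1] does not change this. The mean square error is at least of order $N^{-8/15}$.

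## §4. Data adaptive choice of the tapers

The tapers in (14) depend on $L$. Since Proposition 2 needs only an upper bound on $S$, a slight overestimate of $L$ is harmless. Let $v$ be the first Slepian taper, the unit eigenvector of $\Gamma(1_{|f|<f_0})$ with the largest eigenvalue, $\lambda_1$. The scheme has three steps.

1) Compute $\tilde L=\ln(v^\top x)^2$, and put $\Delta=\ln^2N$.

2) For each real $t$, compute the estimate $\hat\gamma_t$ designed for jump height $t$. Truncate it to $[-A,A]$, and set it to zero if it is undefined.

3) Take $\hat\gamma=\Delta^{-1}\int_{\tilde L+\Delta}^{\tilde L+2\Delta}\hat\gamma_t\,dt$.

**Proposition 3.** *Let $S$ have jump height $L$, and let $|\gamma|\le A$. Let $\mathcal T$ be the set of real $t\ge L$ with $|c_t-c_L|\le4\Delta/N$. Then*
$$\|\hat\gamma-\gamma\|_2\le(1+o(1))\sup_{t\in\mathcal T}\|\hat\gamma_t-\gamma\|_2+O(N^{-2}).$$

*Proof.* Take $Q$ and $U$ from the proof of Proposition 1 with $L=-\infty$. By (10), $\int_{|f|>f_0}|Q|^2\le N^Ce^{NU(-1)}$. Since $U$ is smooth near $1$, (10) also gives
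$$\int|Q|^2\ge N^{-1}|Q(1-N^{-2})|^2\ge N^{-C}e^{NU(1)}.$$
Thus $1-\lambda_1\le N^Ce^{N\ell(1)}$, which tends to zero.

Let $L^*=\ln\mathbf E(v^\top x)^2=\ln(\lambda_1e^L+1-\lambda_1)+O(1)$. Then
$$L-C\le L^*\le\max(L,N\ell(1))+C\ln N .$$
By (2) and the monotonicity of $c_t$, the interval $[L^*+\Delta/2,\,L^*+3\Delta]$ lies in $\mathcal T$ for large $N$.

The difference $\tilde L-L^*$ has the distribution of $\ln\chi_1^2$. It exceeds $\Delta^{3/4}$ in modulus with probability smaller than any power of $N$, and on that event $|\hat\gamma-\gamma|\le2A$. Otherwise,
$$|\hat\gamma-\gamma|\le\frac1\Delta\int_{L^*+\Delta-\Delta^{3/4}}^{L^*+2\Delta+\Delta^{3/4}}|\hat\gamma_t-\gamma|\,dt .$$
These limits are not random, so Minkowski's inequality completes the proof. ∎

## §5. Boundary kernels at a jump

Let $I$ be admissible, let $f\in I$, and fix $0\le q<p$. We consider kernels $\kappa$ on $I$ that vanish where $\rho=0$ and have $\sigma^2(\kappa)<\infty$. A kernel has order $(q,p)$ at $f$ if
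$$\int\kappa(u)(u-f)^j\,du=q!\,\delta_{jq},\qquad 0\le j<p.$$
Put $B(\kappa)=\frac1{p!}\int\kappa(u)(u-f)^pdu$, and define
$$\mathrm{EASE}(\kappa)=\frac1N\int\frac{\kappa^2}{\rho_L}+\big(\theta^{(p)}(f)\,B(\kappa)\big)^2 .$$
For $L=0$ this is the criterion of [1].

Let $P_j$ be the orthonormal polynomials for $\|\cdot\|_\rho$, with positive leading coefficients. Fix $b>0$, and set $e_j=P_j^{(q)}(f)$ and $\tau=b/P_p^{(p)}$. Define
$$\kappa_*(u)=N\rho_L(u)\Big[\sum_{j<p}e_jP_j(u)+\frac{\tau^2}{1+\tau^2}\,e_pP_p(u)\Big],\qquad \mathcal R_L=\sum_{j<p}e_j^2+\frac{\tau^2}{1+\tau^2}\,e_p^2 .\tag{17}$$

We call the window *balanced* if $nh^{2p}\asymp1$. By (2) and (11), admissible balanced windows exist exactly when $-\infty\le L\le O(N^{2p/(2p+1)})$.

**Theorem 1.** *Let $I$ be admissible and balanced, and let $f\in I$.*

*(a) If $|\theta^{(p)}(f)|=b$, then $\kappa_*$ is the unique kernel of order $(q,p)$ that minimizes the EASE. The minimum is $\mathcal R_L\asymp h^{2(p-q)}$.*

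*(b) Let $S$ have jump height $L$. Suppose that $\theta\in C^p(I)$, that $|\theta^{(j)}|\le A$ on $I$ for $j\le p$, and that the oscillation of $\theta^{(p)}$ on $I$ tends to zero. There is an estimate $\hat\gamma$, built from smoothed log-multitaper estimates using $f_0,f,h,b,A$ but not $L$, with*
$$\mathbf E\big(\hat\gamma-\theta^{(q)}(f)\big)^2\le(1+o(1))\,\mathrm{EASE}(\kappa_*).$$

*(c) For each $\epsilon>0$ and all sufficiently large $A$, there are prior distributions on the spectra in (b), under which $\theta^{(p)}(f)$ has mean square $b^2$, with the following property. For large $N$, every estimator of $\theta^{(q)}(f)$, even one that uses $L$, has average mean square error at least $(1-\epsilon)\mathcal R_L$.*

Under the priors in (c), the average of $\mathrm{EASE}(\kappa_*)$ is exactly $\mathcal R_L$. So the constants in (b) and (c) agree.

*Proof of (a).* This is the argument of [2] with the design density $\rho_L$. Write $\kappa=N\rho\,(\sum_{j\le p}v_jP_j+v_\perp)$, with $v_\perp$ orthogonal to $P_0,\dots,P_p$. The moment conditions say that $v_j=e_j$ for $j<p$.

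The polynomial $(u-f)^p/p!-P_p(u)/P_p^{(p)}$ has degree less than $p$. Hence $B(\kappa)=(v_p-e_p)/P_p^{(p)}$, and
$$\mathrm{EASE}(\kappa)=\sum_{j<p}e_j^2+v_p^2+\|v_\perp\|_\rho^2+\tau^2(v_p-e_p)^2 .$$
Minimizing over $v_p$ and $v_\perp$ gives (17). We record that
$$\sigma^2(\kappa_*)=\sum_{j<p}e_j^2+\frac{\tau^4e_p^2}{(1+\tau^2)^2},\qquad b\,B(\kappa_*)=-\frac{\tau e_p}{1+\tau^2}.\tag{18}$$

Now use (12) for upper bounds, and the trial polynomials $(u-f)^q$ and $(u-f)^p$ for lower bounds. These give
$$\sum_{j<p}e_j^2\asymp\sum_{j\le p}e_j^2\asymp\frac1{nh^{2q}},\qquad \tau^2\asymp nh^{2p}.\tag{19}$$
Thus $\tau\asymp1$ and $\sigma^2(\kappa_*)\asymp\mathcal R_L\asymp h^{2(p-q)}$. ∎

*Proof of (b).* For real $t$, let $\tilde\rho$ be $\rho_t$ restricted to the trimmed window for height $t$. Let $\kappa_t$ be the kernel (17) formed with $\tilde\rho$. It has order $(q,p)$ exactly. Apply the scheme of Sec. 4 to $\hat\gamma_t=\int\kappa_t\hat\theta_t$.

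Let $t\in\mathcal T$. Then $S\le e^Aw_t$, and $I$ is admissible for $t$ with $\epsilon_0/2$ in place of $\epsilon_0$. By (3),
$$|\rho_t-\rho_L|\le C\big(\Delta/(N|u-f_0|)\big)^{1/2}\quad\text{on } I.$$
By (11), trimming removes a mass $O(n\sqrt{\eta/h})$. Therefore $N\int_I|\tilde\rho-\rho_L|=o(n)$.

By (12), the Gram matrix of $P_0,\dots,P_p$ under $\tilde\rho$ tends to the identity. The new orthonormal polynomials are thus $P_j+\sum_{i\le j}o(1)P_i$. From (18) and (19),
$$\sigma^2(\kappa_t)\sim\sigma^2(\kappa_*),\qquad B(\kappa_t)=B(\kappa_*)+o(\sigma(\kappa_*)),$$
where $\sigma^2(\kappa_t)$ is computed with $\rho_t$.

The Cauchy–Schwarz inequality gives $\int|\kappa_t|\le C\sqrt n\,\sigma(\kappa_t)$. By Taylor's theorem and $nh^{2p}\asymp1$,
$$\int\kappa_t\theta-\theta^{(q)}(f)=\theta^{(p)}(f)B(\kappa_t)+o\Big(h^p\int|\kappa_t|\Big)=\theta^{(p)}(f)B(\kappa_*)+o(\sigma(\kappa_*)).$$
Proposition 2 gives the stated bound for $\hat\gamma_t$, uniformly in $t\in\mathcal T$. Since $\sigma^2(\kappa_*)\ge1/(CN)$, Proposition 3 transfers it to $\hat\gamma$. ∎

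*Proof of (c).* For $a\in\mathbb R^{p+1}$, let $\psi_a$ be the even function equal to $\sum a_jP_j$ on $I$ and to zero off $\pm I$. Put $S_a=w_Le^{\psi_a}$. For $a$ in a fixed compact set, (12) gives $|\psi_a^{(j)}|\le Ch^{p-j}$ on $I$, and $\psi_a^{(p)}$ is constant there. So $S_a$ satisfies the hypotheses of (b) when $A$ is large.

By (1), the Fisher information in a unit direction $v$ satisfies
$$v^\top\mathcal I(a)\,v=\tfrac12\|T_{S_a}(\psi_v)\|_{\rm HS}^2\le\int_I\psi_v^2\,d\mu_{S_a}.\tag{20}$$
(The same inequality is used for Gaussian fields in [15].)

Let $\chi$ be a smooth cutoff of scale $h$, equal to one on $I$ and supported within $\epsilon'h$ of $I$. By (12), $n\chi\,(\sum v_jP_j)^2$ is a bump of width $h$, with $M$ depending on $\epsilon'$. By (6), (11) and (12), the right side of (20) is at most
$$1+C\sqrt{\epsilon'}+C_{\epsilon'}\,n^{-1}\ln N .$$
Since $\epsilon'$ is arbitrary, $\mathcal I(a)$ is at most $1+o(1)$ times the identity.

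Let $X_0,\dots,X_p$ be independent, with a smooth, compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon_1$. A smoothly truncated and rescaled normal density will do. Take $a_j=X_j/\epsilon_1$ for $j<p$, and $a_p=\tau X_p$. Then $\theta^{(p)}(f)=bX_p$ and $\theta^{(q)}(f)=e^\top a$.

The van Trees inequality [16] states that, for a smooth, compactly supported prior with information matrix $\mathcal J$, every estimator of $e^\top a$ has Bayes risk at least $e^\top(\mathbf E\,\mathcal I+\mathcal J)^{-1}e$. Here this is at least
$$\sum_{j<p}\frac{e_j^2}{1+o(1)+\epsilon_1^2(1+\epsilon_1)}+\frac{e_p^2}{1+o(1)+(1+\epsilon_1)/\tau^2}.$$
Choose $\epsilon_1$ small. ∎

We examine three cases of (17). Let $\mathrm{Le}_j$ denote the Legendre polynomials.

**Moderate jumps.** For $L=0$, we have $P_j(u)=\sqrt{(2j+1)/(2Nh)}\;\mathrm{Le}_j\big((u-f_0)/h-1\big)$. Let $p=q+2$ and $h=\beta h_0$, where $h_0$ is the optimal interior halfwidth:
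$$h_0^{2q+5}=(2q+3)(2q+5)\,((2q+1)!!)^2/(Nb^2).$$
Then $\tau^2=2\beta^{2q+5}/(2q+3)$, and $\kappa_*$ is the kernel in the theorem of [1].

**Critical jumps.** Let $h\asymp N^{-1/(2p+1)}$ and $L/(\pi^2Nh)\to\alpha\in(-\infty,2)$. By (2) and (3),
$$\rho_L(f_0+hu)\to\sqrt{(1-\alpha/u)_+}\qquad(0<u<2),$$
and the convergence is dominated. The polynomials orthogonal for this weight replace the Legendre polynomials. Expanding $P$ in the $P_j$ shows that
$$\mathcal R_L=\max_{\deg P\le p}\frac{P^{(q)}(f)^2}{\|P\|_\rho^2+(P^{(p)}/b)^2}.$$
By (12), the second term of the denominator is at most a constant times the first. Hence $\mathcal R_L/\mathcal R_0\to1$ if $\alpha=0$. The ratio stays above a constant greater than one if $\alpha>0$, and below a constant less than one if $\alpha<0$. So the constant of [1] remains correct for spectral ratios as large as $\exp(o(Nh))$, and this range is sharp. On top of a higher step, that constant is beaten.

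**A band edge.** Let $L=-\infty$, and put $v=\sqrt{(u-f_0)/(2h)}$. Then
$$N\rho\,du\sim n\,dv,\qquad n\sim2N\sqrt{h\tan(\pi f_0)/\pi},$$
and in the limit $P_j=\sqrt{(4j+1)/n}\;\mathrm{Le}_{2j}(v)$.

Take $(q,p)=(0,2)$ and $f=f_0$. Choose $h$ so that $b^2nh^4=2205/64$, which gives $\tau^2\to4/5$. Then
$$\kappa_*\,du\to\tfrac{15}{16}(1-v^2)(3-7v^2)\,dv,\qquad \mathcal R_{-\infty}\sim\frac{45}{16\,n}\asymp N^{-8/9}.$$
This is the optimal interior kernel of order $(0,4)$ [17], folded about zero and written in the variable $v$.

We now remove the window and allow every $L$. Fix $0<b\le A$. Let $\Sigma_L$ be the set of spectra of jump height $L$ such that, on $[f_0,1/2]$, $|\theta^{(j)}|\le A$ for $j<p$ and $\theta^{(p-1)}$ has Lipschitz constant $b$. Taking the infimum over all estimators, define
$$\mathcal M_N(L)=\inf_{\hat\gamma}\,\sup_{S\in\Sigma_L}\mathbf E\big(\hat\gamma-\theta^{(q)}(f_0+)\big)^2 .$$
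Recall that $\Lambda=\min(|L|,N)$, and put
$$h_N(L)=\begin{cases}\max\big(N^{-1/(2p+1)},\ \Lambda/N\big),&L\ge0,\\[2pt] \min\big(N^{-1/(2p+1)},\ (N\Lambda)^{-1/(4p+1)}\big),&L<0 .\end{cases}$$

**Theorem 2.** *Uniformly in $-\infty\le L<\infty$,*
$$\mathcal M_N(L)\asymp h_N(L)^{2(p-q)},$$
*and an estimator that does not use $L$ attains this order. If $N^{2p/(2p+1)}\ll L\ll N$, then*
$$\mathcal M_N(L)\sim\Big[\frac{b}{(p-q)!}\Big(\frac{L}{\pi^2N}\Big)^{p-q}\Big]^2 .\tag{21}$$

*Proof.* It suffices to argue along subsequences. Write $d=f_L-f_0$.

*1) Upper bound.* Truncated estimates have bounded risk, so we may assume $h_N(L)\to0$. Take $h=C_0h_N(L)$, with $C_0\ge1$ so large that $d\le h$. The window is admissible, and $nh^{2p}\ge1/C$ by (11).

Form the kernel (17) at $f=f_0$ on the trimmed window, omitting the term in $P_p$. The Gram matrix argument above and the first part of (19) do not require balance. They give $\sigma^2(\kappa)\le C/(nh^{2q})\le Ch^{2(p-q)}$. The bias is at most
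$$Ch^p\int|\kappa|\le Ch^p\sqrt n\,\sigma(\kappa)\le Ch^{p-q}.$$
Proposition 2 gives the upper bound, using only $S\le e^Aw_L$ and the smoothness of $\theta$. By (2), $h_N(t)\asymp h_N(L)$ for $t\in\mathcal T$. So Proposition 3 removes the need to know $L$.

*2) Lower bound.* For $0<D\le1/2-f_0$, let $\psi(f)=b\,(f_0+D-|f|)_+^p/p!$ for $|f|\ge f_0$, and $\psi=0$ otherwise. The spectra $S_a=w_Le^{a\psi}$, $|a|\le1$, belong to $\Sigma_L$. As in (20),
$$\mathcal I(a)\le b^2D^{2p}\,\mu_{S_a}([f_0,f_0+D]).$$
The total variation distance, $\mathrm{TV}$, between the laws at $a=1$ and $a=-1$ is at most $\frac12\int_{-1}^1\sqrt{\mathcal I(a)}\,da$. The two targets are $\pm bD^{p-q}/(p-q)!$. Averaging the two risks gives
$$\mathcal M_N(L)\ge(1-\mathrm{TV})\,\big[bD^{p-q}/(p-q)!\big]^2 .\tag{22}$$

Suppose first that $L\le O(N^{2p/(2p+1)})$. The window of Step 1 is then balanced, and $\mu_{S_a}(I)\le Cn$ by (6) and (11). Taking $D$ to be a small multiple of $h$ gives $\mathrm{TV}\le1/2$, and (22) has the required order.

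Suppose next that $L\gg N^{2p/(2p+1)}$, so that $d\asymp\Lambda/N=h_N(L)$. Take $D=(1-\epsilon)d$. By (3), $|R_L|$ is bounded below on $[f_L-\epsilon d,\,f_L-\epsilon d/2]$ by a positive constant depending on $\epsilon$. Hence (7) gives
$$\mu_{S_a}([f_0,f_0+D])\le CN^2e^{-\Lambda/C_\epsilon}\to0 .$$
Thus $\mathrm{TV}\to0$. This gives the required order and, by (2), the lower bound in (21).

*3) The constant in (21).* Here $d\to0$ and $Nd^{2p+1}\to\infty$. Fix $\epsilon\in(0,1)$ and take $2h=(1+\epsilon)d$. Let $J'$ be the middle third of $[f_L,f_L+\epsilon d]$. For large $N$ it lies in $J$, and $\rho\ge1/C_\epsilon$ on it.

Let $\kappa$ be the kernel of order $(q,p)$ at $f_0$ that is supported on $J'$ and has least $L^2$ norm. That norm is the maximum of $|P^{(q)}(f_0)|/\|P\|_{L^2(J')}$ over $\deg P<p$. Rescaling $J'$ gives
$$\int|\kappa|\le C\epsilon^{1-p}d^{-q},\qquad \sigma^2(\kappa)\le\frac{C_\epsilon}{Nd^{2q+1}}=o(d^{2(p-q)}),$$
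with $C$ independent of $\epsilon$.

Let $P$ be the Taylor polynomial of $\theta$ of degree $p-1$ at $f_L$. Then
$$\Big|\int\kappa\theta-\theta^{(q)}(f_0+)\Big|\le\Big|\int\kappa\,(\theta-P)\Big|+\big|(P-\theta)^{(q)}(f_0+)\big|\le\Big(C\epsilon+\frac1{(p-q)!}\Big)\,b\,d^{p-q}.$$
Apply Proposition 2, let $\epsilon\to0$, and use (2). ∎

## §6. Summary

Near a jump of logarithmic height $L$, the degrees of freedom of a Gaussian sample have density $N\rho_L$. On a balanced window, the optimal boundary kernel is $\rho_L$ times an explicit combination of its orthogonal polynomials. A smoothed log-multitaper estimate attains the EASE of this kernel, and no estimator has a smaller average risk in the sense of Theorem 1(c).

The Legendre kernel of [1] corresponds to $|L|=o(Nh)$. At the foot of a much higher step, with $L=o(N)$, an interval of length about $L/(\pi^2N)$ is invisible to every estimator, and the error is that of extrapolating across it. When $L$ is of order $N$ or larger, uniformly consistent estimation at the foot is impossible. On top of the step the minimax rate improves, reaching $N^{-4(p-q)/(4p+1)}$ at a band edge.

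We have taken $f_0$ as known, and in Theorem 1 we have taken $h$ and $b$ as given. The priors in Theorem 1(c) are smooth only on the window, which corresponds to the support restriction in [1]. The tapers require the inverse of $\Gamma(w_L)$, which is ill conditioned when $|L|$ is large; we have not studied their numerical computation.
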